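# Ranking Without Knowing Preferences: The Price of Steering Limited-Attention Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ranking model of Agarwal, Niazadeh and Patil (2024), a user reads a prefix of a displayed list and selects her favorite item in it. A platform that knows her preferences can steer her to its own best attainable item, whatever the length of the prefix. We ask what this knowledge is worth. With $n$ items, $T\ge n^2$ rounds, a fixed unknown preference order, and hidden adversarial prefix lengths, we show that the minimax regret against the informed platform is

$$\Theta\Big(n\cdot\min\Big\{n,\ \frac{\log T}{\log\log T}\Big\}\Big).$$

The price grows with the horizon even though there is no noise. For polynomial horizons it is smaller than the $n\log n$ cost of comparison sorting. Our algorithm runs in polynomial time and is randomized; deterministic algorithms pay $\Omega(n^2)$ already at $T=n^4$. The matching lower bound holds even when prefix lengths are i.i.d. from a known distribution and are revealed after each round.

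The algorithm allows the platform's objective to change in every round, so it can be combined with payoff learning. We use this to recover, without knowing preferences, both optimal rates of the informed platform: instance-dependent $O(\log T)$ regret for stochastic payoffs and $O(\sqrt{nT})$ regret for adversarial payoffs.

## 1 Introduction

A platform and its users often disagree about which item is best. A fitness app values a demanding workout, while its user prefers an easy one. Agarwal, Niazadeh and Patil (2024) showed that limited attention gives the platform a way to act on its own objective. If the user reads only the top of the list, the platform can put the demanding workout first and follow it with items she likes even less. They find one list that is optimal for all attention spans simultaneously, and they design optimal algorithms for learning the platform's payoffs.

This construction needs exact knowledge of the user's preferences. One misjudged item near the top can capture nearly every selection. Their Appendix C.1 sketches a burn-in phase that learns the preferences by simulating a sorting algorithm. It takes $O(n^2\log n\log T)$ rounds, assumes i.i.d. attention spans, and relies on users reading exactly two items with probability $\Omega(1/n)$. If attention is arbitrary, such a phase need never end. Moreover, a user who takes the first item may prefer it to the second, or may not have seen the second. This leads to our question:

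> *How much payoff must a platform lose if it learns the preferences of limited-attention users from the same selections that it is trying to steer?*

We determine this loss up to a constant factor.

**Model.** The platform displays a permutation of $n$ items in each of $T$ rounds. The user selects her favorite among the first $w^t$ items, called her attention window. Preferences are fixed and unknown. Windows are hidden and may be chosen by an adaptive adversary. The benchmark knows the preferences. We consider known payoffs (Section 3), stochastic payoffs (Section 4), and adversarial payoffs with i.i.d. windows (Section 5). In the first setting an informed platform has zero regret, so all regret is due to the unknown preferences.

**Main Technical Results.** For known payoffs, our characterization has two parts.

(a) An optimistic list errs at most $\binom n2$ times. A randomized algorithm errs $O(n\log T/\log\log T)$ times in expectation (Theorem 3.2). Both bounds hold even if the platform's order of priority over the items changes in every round.

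(b) For $T\ge n^2$, the smaller of these bounds is optimal (Theorem 3.6 and Corollary 3.7). The hard instance has i.i.d. windows that are *lazy*, meaning that shorter windows are at least as likely as longer ones. If windows can react to the displayed list, or if the algorithm is deterministic, the regret is $\Omega(n^2)$ for $T\ge n^4$.

For stochastic payoffs with means in $[0,1]$, the bound in (a) is of lower order than the optimal instance-dependent bound of Agarwal et al. for fixed utilities. That bound therefore holds in expectation without knowledge of preferences and without assumptions on the windows (Theorem 4.1). For adversarial payoffs we obtain their bound $2\sqrt{2nT}$, plus the additive term in (a) (Theorem 5.2).

**High-level Overview of Techniques.** A selection proves that the selected item beats everything displayed ahead of it. Our optimistic list uses only these facts, and may learn just one new comparison per error. To learn faster, the platform must stage comparisons of its choice. But a comparison staged in positions $h+1$ and $h+2$ is wasted if the window ends between them.

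We draw $h$ from a distribution whose mass grows by a factor $\rho$ at each of $L$ steps, where $\rho^L\ge T$. Whatever the window, a wasted comparison is then at most $O(\rho)$ times as likely as a useful one, up to an additive $1/T$. The first $h$ positions are left to the optimistic list, at a total cost of $O(nL)$. The rate comes from balancing $L$ against $T^{1/L}$.

Two obstacles remain. First, a long window may contain an item that beats both staged items. We keep unfinished searches on a stack, so that each item can interrupt only once. Second, $n\log n$ comparisons are too many when $T$ is polynomial in $n$. We therefore pay this rate only for the $O(n/\log n)$ least preferred items. A second procedure displays items in random order deep in the list, where the user herself picks them in nearly decreasing order of preference.

### 1.1 Further Related Work

*Learning an order from mistakes.* Emamjomeh-Zadeh and Kempe (2017) learn a ranking from corrections in $\Theta(n\log n)$ rounds. Alon, Moran and Moran (2026) obtain $\Theta(n\log n+nk)$ when $k$ counterexamples may be false. In those models the learner wants to display the true order, and errors are reported. Here the best list differs from the true order, and an error can go unnoticed, as in apple tasting (Helmbold, Littlestone and Long, 2000). Our warm-up is close in spirit to the $O(n^2)$-mistake demotion rule used by Blum, Mansour and Morgenstern (2015).

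*Learning from choices.* Saha and Gopalan (2019) and Feng, Caldentey and Ryan (2022) learn preferences from choices within menus that the learner controls. Our platform controls only a nested family of menus, and does not see which one was used.

*Borrowed tools.* Geometrically distributed stopping points appear in Linial and Saks (1993) and Awerbuch, Azar, Fiat and Leighton (1996). We also use randomized selection (Hoare, 1961), doubling search (Bentley and Yao, 1976), and the fact that insertion sort needs few comparisons on nearly sorted input (Mehlhorn, 1979). Section 4 uses the sleeping-bandit analysis of Kleinberg, Niculescu-Mizil and Sharma (2010). Section 5 uses the potential of Audibert and Bubeck (2009).

## 2 Preliminaries

There are $n\ge2$ items and a known horizon $T\ge\max\{n,16\}$. The preferences form a strict total order, fixed before the first round. We write $i\prec j$ if the user prefers $j$, and say that $i$ is *below* $j$. The *rank* of $i$ is $\mathrm{rk}(i)=|\{j:j\preceq i\}|$. A *lower set* is a set that contains everything below each of its members.

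In round $t$ the platform displays a permutation $\pi^t$. It observes the selected item $y^t$, which is the $\prec$-maximum of the first $w^t$ items. It does not observe $w^t$. An item can be selected only if its rank is at least $w^t$, and we call such items *feasible*.

Before choosing $\pi^t$, the platform receives a *priority order* $\sigma^t$ on the items. The *target* $y^t_*$ is the feasible item of highest priority. With known preferences, one permutation yields the target for every window (Agarwal et al., 2024, Lemma 3.3). Both $\sigma^t$ and $w^t$ may depend on $\prec$ and on the entire past. As in the original model, the window does not depend on the platform's random choices in the current round.

For known payoffs $\mu\in[0,1]^n$, the priority order is by decreasing payoff, and

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\mu_{y^t_*}-\mu_{y^t}\big).$$

Every term is nonnegative, and the sum is at most the number of rounds with $y^t\ne y^t_*$.

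After each round our algorithms record $j\prec y^t$ for every $j$ displayed ahead of $y^t$, and take the transitive closure. The recorded relations are always true, and we call them *certified*. We write $I(y)$ for the set of items certified to be below $y$.

## 3 Known Payoffs and Adversarial Attention Windows

### 3.1 Warm Up: Quadratic Regret by Optimism

Fix a round, and name the items $1,\dots,n$ in decreasing priority. Give each item $y$ the *label*

$$\lambda(y)=\min\big([n]\setminus I(y)\big)\le y .$$

Call $y$ a *leader* if $\lambda(y)=y$, that is, if $y$ is certified to beat every item of higher priority. The *base list* $\beta$ sorts the items by increasing label. Within a label, the leader (if there is one) comes first, and the other items follow by increasing $|I(y)|$. We write $\beta(a)$ for the item in position $a$.

An item is *promoted* in a displayed list if it appears ahead of some item that precedes it in $\beta$. A round is *clean* if the selected item is a leader and is not promoted. The platform can tell whether a round is clean.

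**Lemma 3.1.** *Suppose that the selected item $y$ is displayed in position $a$ and is not promoted.*

1. *If $y$ is a leader, then $y=y^t_*=\lambda(\beta(w^t))$.*
2. *Otherwise, $|I(y)|\le a-2$ at the start of the round, and $I(y)$ grows in this round.*

*Proof.* Let $b$ be the position of $y$ in $\beta$. Then $b\le a\le w^t\le \mathrm{rk}(y)$.

Suppose that $y$ is a leader, and let $i<y$. The $n-b+1$ items in positions $b,\dots,n$ of $\beta$ have labels at least $y$, so they are all above $i$. Hence $\mathrm{rk}(i)<b\le w^t$, and $i$ is infeasible. Thus $y$ is the target. Next, $b\le w^t$ gives $\lambda(\beta(w^t))\ge y$. Items with labels greater than $y$ are above $y$, so there are at most $n-w^t$ of them. They occupy the end of $\beta$, which gives $\lambda(\beta(w^t))\le y$.

Now suppose that $y$ is not a leader. Every $j\in I(y)$ has $I(j)\subsetneq I(y)$, and therefore precedes $y$ in $\beta$. The item $i=\lambda(y)$ also precedes $y$, because either $\lambda(i)<i$ or $i$ is a leader. All these items are displayed ahead of $y$. Since $i\notin I(y)$, both claims follow. ∎

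In particular, always displaying $\beta$ gives at most $\binom n2$ unclean rounds, since each one certifies a new pair.

### 3.2 The Upper Bound

#### 3.2.1 The Algorithm

Set

$$\tau=\ln T,\qquad \rho=\tau^{1/3},\qquad L=\Big\lceil\frac{3\tau}{\ln\tau}\Big\rceil,\qquad H=\Big\lfloor \frac n{\ln n}\Big\rfloor .$$

Let $\phi$ be the distribution on $\{0,\dots,L\}$ with $\phi_j\propto\rho^j$. Then $\phi_0\le\rho^{-L}\le1/T$.

Given a list $\alpha$, an integer $h\ge0$, and an ordering $e$ of some of the items, the list $\mathrm{Splice}(\alpha,h,e)$ has three consecutive parts:

- the *head*, consisting of the first $\min\{h,n\}$ items of $\alpha$;
- the *body*, consisting of the remaining items of $e$, in the order of $e$;
- the *tail*, consisting of all other items, in the order of the base list $\beta$.

Tail items are never promoted. A body item is displayed behind all its predecessors in $e$.

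The orderings $e$ come from *explorers*. An explorer maintains a *pool* $K$, which is always a lower set, and draws an ordering of $K$ in each round. The ordering may begin with a *test pair*, whose two members are put in uniformly random order. The explorer *acts* in a round if the selected item lies in its body. Some of these rounds advance its work, and we call them *steps*. A *test step* occurs when the explorer acts, the selected item belongs to the test pair, and its partner is displayed ahead of it. A test step certifies the order of the pair. We use two kinds of explorer.

**Sorter$(K,m)$.** The pool is divided into a set $F$ of *fresh* items, a stack, and a *chain* of items whose mutual order is certified. Initially $F=K$. For $x$ on the stack, let $U(x)$ be the set of chain items that have no certified relation to $x$.

1. Before each round, while the top item $x$ of the stack has $U(x)=\emptyset$, move $x$ to the chain.
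2. If the stack is nonempty, let $x$ be its top, and let $i$ be the number of test steps made so far with $x$ on top. The test pair is $x$ together with the $\min\{2^i,\lceil|U(x)|/2\rceil\}$-th lowest item of $U(x)$.
3. The ordering $e$ lists the test pair, then $F$ in uniformly random order, then the rest of the stack, and finally the rest of the chain from lowest to highest.
4. Suppose that the sorter acts and the selected item $y$ is outside the test pair.
   - *Push step.* If $y$ is fresh, move it to the top of the stack, provided that at least $m$ fresh items precede it in $e$ or that $|F|\le2H$.
   - *Removal step.* If $y$ is in the chain, remove $y$ and all chain items above it from the pool.

**Filter.** Start with $K=[n]$ and a uniformly random pivot $v\in K$. Let $A$ be the set of items of $K$ certified above $v$. Let $N$ be the set of items of $K\setminus\{v\}$ that have no certified relation to $v$.

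1. Before each round, repeatedly apply the first applicable rule below, until none applies.
   - If $|K|\le4H$, stop filtering and continue permanently as Sorter$(K,0)$.
   - If $|K\setminus A|<H$, draw a new uniform pivot from $K$.
   - If $N=\emptyset$, replace $K$ by $K\setminus A$ and draw a new uniform pivot from $K$.
2. The test pair is $v$ together with any item of $N$. The ordering $e$ lists the test pair, then the rest of $K\setminus A$, then $A$.
3. The steps are the test steps, and the rounds in which the filter acts and the selected item is a member of $N$ outside the test pair.

**Algorithm 1 (Steering with Unknown Preferences).** If $\tau<(\ln n)^2$ and $H\ge8L$, use two explorers: the Filter as *inner* explorer, and Sorter$([n],m)$ with $m=\lfloor H/(8L)\rfloor$ as *outer* explorer. Otherwise use only an inner explorer, Sorter$([n],0)$. In each round:

1. Compute the base list $\beta$ from $\sigma^t$ and the certified relations.
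2. Draw the inner ordering $e_1$ and $J_1\sim\phi$. Set $h_1=2J_1$ and $\pi\leftarrow\mathrm{Splice}(\beta,h_1,e_1)$.
3. If there is an outer explorer, draw its ordering $e_2$ and $J_2\sim\phi$. Set $h_2=2L+2+(2m+2)J_2$ and $\pi\leftarrow\mathrm{Splice}(\pi,h_2,e_2)$.
4. Display $\pi$. Update the certified relations and the explorer that acted, if any.

All draws in a round are independent. With two explorers, "inner body" and "inner tail" refer only to the parts that remain within the first $h_2$ positions. Since $H\ge8L$, we then have

$$h_1+2\le h_2\le H/4+4L+2\le H. \tag{1}$$

Each round takes time polynomial in $n$ and $\log T$.

**Theorem 3.2.** *For every preference order, and every adaptively chosen sequence of priority orders and windows, the expected number of unclean rounds of Algorithm 1 is*

$$O\Big(\frac{n\log T}{\log\log T}\Big).$$

*In every other round the target is selected.*

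#### 3.2.2 Regret Analysis

We first bound the number of steps of each explorer. We then show that an explorer cannot act much more often than it steps.

**Lemma 3.3.** *The pool of Sorter$(K,m)$ remains a lower set, and every removed item $z$ has $I(z)=\{i:i\prec z\}$. The sorter makes $O(|K|\log n)$ steps. The outer explorer makes $O(n\log\tau)$ steps in expectation.*

*Proof.* A pushed item was selected while displayed behind the previous top of the stack. So the stack is certified to increase from bottom to top. An item joins the chain only when its relation to every chain item is certified.

In a removal step, $y$ is displayed behind every other pool item except the chain items above it. So the new pool is $\{i:i\prec y\}$, and all of it is certified below $y$. Together with the order of the chain, this proves the first sentence.

For a pushed item $x$, let $d_x$ be the number of chain items below $x$ at the time of its push. Any item that joins the chain while $x$ is on the stack is certified above $x$. Hence $U(x)$ never grows, and at most $d_x$ of its members are below $x$.

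Let $i_0=\lceil\log_2(1+d_x)\rceil$, and consider the test step for $x$ with index $i=i_0$, if there is one. Either the partner is the $2^{i_0}$-th lowest item of $U(x)$, which is above $x$, or it is the median and $\lceil |U(x)|/2\rceil<2^{i_0}$. In both cases $|U(x)|<2^{i_0}$ afterwards. All later tests use the median, so at most $i_0$ more test steps empty $U(x)$. Each pushed item also accounts for one push step and at most one removal step. The total number of steps is therefore at most

$$\sum_{x\text{ pushed}}\big(5+2\log_2(1+d_x)\big). \tag{2}$$

This is $O(|K|\log n)$.

Now consider the outer explorer. Call a push *early* if it is made while $|F|>2H$. There are at most $2H$ other pushes, and they contribute $O(H\log n)=O(n)$ to (2).

Let $D=\lceil2\tau n/m\rceil$. Since $n/m=O(L\log n)$ and $\ln n\le\tau$, we have $D=O(\tau^3)$. In a round with $|F|\ge D$, the probability that the first $m$ fresh items of $e$ include none of the $D$ highest fresh items is at most

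$$(1-D/n)^m\le T^{-2}.$$

So with probability at least $1-1/T$ this never happens. An item pushed early beats the first $m$ fresh items of $e$. On this event, it therefore has fewer than $D$ fresh items above it.

For an early $x$, each item counted by $d_x$ was itself pushed early, at a time when $x$ was fresh and above it. Thus $\sum_{x\text{ early}}d_x\le nD$. By concavity, early pushes contribute $O(n\log(1+D))=O(n\log\tau)$ to (2). The complementary event contributes $O(n\log n)/T=O(\log n)$ to the expectation. ∎

**Lemma 3.4.** *While filtering, the pool remains a lower set, and every removed item $z$ has $|I(z)|\ge H$. The Filter, including the sorter that succeeds it, makes $O(n)$ steps in expectation.*

*Proof.* When $A$ is removed, $K\setminus A=\{i:i\preceq v\}$. This set has at least $H$ items, all certified below every item of $A$.

Each step shrinks $N$, so a pivot costs at most $|K|$ steps. Call a pivot *good* if its rank lies in $(|K|/4,\,3|K|/4]$. Given the past, a new pivot is good with probability at least $1/4$. A good pivot always has $|K\setminus A|\ge\mathrm{rk}(v)>H$. So it is replaced only after the pool has shrunk to at most $3/4$ of its size. The expected number of steps while filtering is thus at most $\sum_{i\ge0}4n(3/4)^i=16n$. By Lemma 3.3, the sorter adds $O(H\log n)=O(n)$ steps. ∎

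**Lemma 3.5.** *For either explorer and every round, conditionally on the past, the priority order and the window,*

$$\Pr[\text{the explorer acts}]\le\frac1T+4\rho\,\Pr[\text{it makes a step}].$$

*Proof.* Condition also on the explorers' states at the start of the round, and on the draws of the other explorer, if there is one. Write $w$ for the window. Let $h(j)$ be the explorer's head length when its draw from $\phi$ is $j$. Consecutive values of $h(j)$ differ by $\gamma$, where $\gamma=2$ for the inner explorer and $\gamma=2m+2$ for the outer one. Let $a_j$ and $s_j$ be the probabilities of acting and of stepping, given the draw $j$. Clearly $a_j=0$ if $h(j)\ge w$.

*Claim 1: if $h(j)+\gamma\le w$, then $s_j\ge a_j/2$.* We split the event of acting according to the selected item.

- *A member of the test pair.* Both members lie in the window. For the inner explorer they also lie within the first $h_2$ positions, by (1). Swapping them in $e$ therefore leaves the selected item unchanged. At least one of the two orders gives a test step.
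- *Another item of a filter.* Items certified below $v$ cannot be selected, because $v$ is ahead of them. Items of $A$ come after at least $H$ items, so by (1) they are not in the inner body. The remaining items belong to $N$ and give a step.
- *Another stack or chain item of a sorter.* A stack item cannot be selected, because the top of the stack is ahead of it. A chain item gives a removal step.
- *A fresh item.* This gives a push step if $m=0$ or $|F|\le2H$. Otherwise we are considering the outer explorer, and its body contains more than $H\ge2m$ fresh items. The window covers a fixed number $r\ge2m$ of them. Given the set of these $r$ items, the selected item is determined and their order is uniform. So at least $m$ of them precede it with probability $(r-m)/r\ge1/2$.

If an outer explorer is present and $w>h_2$, then (1) shows that Claim 1 applies to the inner explorer for every $j$, which proves the lemma in this case. In all remaining cases, the window is a prefix of the list produced by the explorer's own splice.

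*Claim 2: in these cases, $a_j\le a_{j-1}$ for $j\ge1$.* Fix $e$, and suppose that a body item $y$ is selected under head length $h(j)$. Since $K$ is a lower set, the whole window lies in $K$. In particular, the head lies in $K$ and $w\le|K|$. Now shorten the head to $h(j-1)$. The set of items ahead of $y$ does not grow, so $y$ remains in the window, and it still beats the head. The head and body together contain $|K|\ge w$ items, so the window does not reach the tail. Hence a body item is again selected.

At most one index $j$ satisfies $w-\gamma<h(j)<w$. If it is $0$, then $\phi_ja_j\le1/T$. Otherwise the two claims give

$$\phi_ja_j\le\rho\,\phi_{j-1}a_{j-1}\le2\rho\,\phi_{j-1}s_{j-1}.$$

Every other index has $a_j\le2s_j$. Summing gives $\sum_j\phi_ja_j\le1/T+(2+2\rho)\sum_j\phi_js_j$, and $\rho\ge1$. ∎

*Proof of Theorem 3.2.* We classify the rounds by the part of the list that contains the selected item $y$.

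If $y$ is in the inner head, it is not promoted and its position is at most $2L$. By Lemma 3.1, an unclean round of this kind enlarges a set $I(y)$ of size at most $2L-2$. There are at most $2Ln$ such rounds.

If $y$ is in a tail, it is not promoted and has been removed from the corresponding pool. If a sorter removed it, then $I(y)$ cannot grow. If it was removed while filtering, then $|I(y)|\ge H$ and its position is at most $h_2\le H$. Either way, the second case of Lemma 3.1 is impossible, so the round is clean.

In all other rounds an explorer acts. By Lemma 3.5, the expected number of these rounds is at most $2+4\rho\,\mathbb E[\text{number of steps}]$.

With two explorers, the expected number of steps is $O(n\log\tau)$, by Lemmas 3.3 and 3.4. With one explorer it is $O(n\log n)$. In that case either $\ln n\le\sqrt\tau$, or else $H<8L=O(\log^2n)$ and $n$ is bounded by an absolute constant. So the expected number of steps is always $O(n\sqrt\tau)$. The expected number of unclean rounds is at most

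$$2Ln+O(\rho n\sqrt\tau)=O\Big(\frac{n\tau}{\ln\tau}+n\tau^{5/6}\Big)=O\Big(\frac{n\tau}{\ln\tau}\Big).$$

Clean rounds select the target by Lemma 3.1. ∎

### 3.3 The Lower Bound

**Theorem 3.6.** *Let $n\ge16$, and let $k$ be an integer with $1\le k\le n/2-1$. There are known payoffs $\mu\in[0,1]^n$ for which every algorithm has expected regret at least $nk/32$ under some preference order, in each of the following cases.*

1. *$T\ge n(8k)^{2k+2}$, and the windows are i.i.d. from a suitable known lazy distribution.*
2. *$T\ge nk^3$, and the window is a suitable known function of the round and the displayed list.*

*Both statements hold even if the window is revealed after every round.*

In the hard instance, the platform must repeatedly check whether some worthless item is disliked enough to serve as padding. A window of length $j+1$ allows this check against the $j$-th best item, at a constant cost per worthless item. Longer windows are too rare to wait for, and shorter ones are too common to disturb. So the platform pays $\Omega(n)$ separately for each $j\le k$. The proof is in Appendix A.

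**Corollary 3.7.** *For $n\ge4096$ and $T\ge n^2$, the minimax expected regret with known payoffs and unknown preferences is*

$$\Theta\Big(n\cdot\min\Big\{n,\ \frac{\log T}{\log\log T}\Big\}\Big).$$

*For deterministic algorithms and $T\ge n^4$, it is $\Theta(n^2)$.*

*Proof.* The upper bounds follow from Section 3.1 and Theorem 3.2. Since $T/n\ge\sqrt T\ge8^4$, the first case of Theorem 3.6 applies with some $k\ge1$ of order $\min\{n,\log T/\log\log T\}$. A deterministic algorithm's list is a function of the past, so the windows of the second case are admissible against it. Take $k=\lfloor n/2\rfloor-1$. ∎

## 4 Stochastic Payoffs with Unknown Preferences

Now each selection of item $i$ yields an independent payoff from $\mathcal N(\mu_i,1)$. The means are unknown, distinct, and lie in $[0,1]$. Windows remain adversarial. The regret of a round is the largest mean of a feasible item minus $\mu_{y^t}$.

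We use the gaps of Agarwal et al. An item is *dominated* if some item above it has a larger mean. Let $s_1,s_2,\dots$ be the undominated items in decreasing order of mean. Put $\Delta_{s_i}=\mu_{s_{i-1}}-\mu_{s_i}$ for $i\ge2$, and put $\Delta_j=\max_{i\succ j}\mu_i-\mu_j$ for dominated $j$. With known preferences, their Theorem 3.2 gives regret $O(\sum_{j\ne s_1}\log T/\Delta_j)$. Their Theorem 3.5 gives a matching asymptotic lower bound for consistent algorithms under worst-case windows.

Let $N_i$ and $\hat\mu_i$ be the number and the average of the payoffs observed from item $i$, and let $\Lambda=\ln(2nT^2)$. We run Algorithm 1 with priorities in decreasing order of the index $\hat\mu_i+\sqrt{2\Lambda/N_i}$, taken to be $+\infty$ if $N_i=0$.

**Theorem 4.1.** *Without knowing the preferences, this algorithm has expected regret at most*

$$\sum_{j\ne s_1}\frac{16\Lambda}{\Delta_j}+O\Big(\frac{n\log T}{\log\log T}\Big)=O\Big(\sum_{j\ne s_1}\frac{\log T}{\Delta_j}\Big).$$

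*Proof.* By a Gaussian tail bound and a union bound over items and sample sizes, with probability at least $1-1/T$ we have $|\hat\mu_i-\mu_i|\le\sqrt{2\Lambda/N_i}$ whenever $N_i\ge1$. The complementary event contributes at most $1$ to the expected regret. First selections of items contribute at most $n$. Unclean rounds contribute at most $1$ each, and Theorem 3.2 bounds their expected number.

Consider any other round with positive regret, and let $j$ be selected. The feasible item of largest mean is undominated, and every item above $j$ is feasible. So $j\ne s_1$, and the regret is at least $\Delta_j$. The round is clean, so $j$ has the largest index among feasible items, and the regret is at most $\sqrt{8\Lambda/N_j}$. Hence $N_j\le8\Lambda/\Delta_j^2$. Each value of $N_j$ occurs in at most one such round, so these rounds cost at most

$$\sum_{1\le N\le8\Lambda/\Delta_j^2}\sqrt{8\Lambda/N}\le\frac{16\Lambda}{\Delta_j}.$$

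The final form of the bound follows from $\Delta_j\le1$ and $n\le T$. ∎

## 5 Adversarial Payoffs with Unknown Preferences

Now the payoff vectors $r^t\in[0,1]^n$ are arbitrary and fixed in advance, and the platform observes only $y^t$ and $r^t_{y^t}$. As in Agarwal et al., the windows are i.i.d. from a known distribution $q$, and the benchmark is the fixed permutation with the largest expected total payoff. Write $Q(a)=q_1+\dots+q_a$.

### 5.1 Optimistic Selection Probabilities

The platform cannot compute the true selection probabilities of a list. We work instead with the *predicted selection* $v^t=\lambda(\beta(w^t))$, whose distribution it can compute. By Lemma 3.1, $y^t=v^t$ in every clean round.

For $S\subseteq[n]$, let $\kappa_t(S)=|\{z:S\not\subseteq I(z)\}|$, evaluated at the start of round $t$. Let $\mathcal C^t$ be the set of distributions $p$ on $[n]$ with

$$p(S)\le Q(\kappa_t(S))\quad\text{for all }S\subseteq[n].$$

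The set $\mathcal C^1$ is the whole simplex, and $\mathcal C^{t+1}\subseteq\mathcal C^t$.

**Lemma 5.1.** *The true selection distribution of every permutation lies in $\mathcal C^t$. For every $p\in\mathcal C^t$, there is a random priority order under which $v^t$ has distribution $p$.*

*Proof.* If $z\preceq i$ for some $i\in S$, then $S\not\subseteq I(z)$. So $\kappa_t(S)\ge\max_{i\in S}\mathrm{rk}(i)$. An item of $S$ can be selected only if the window is at most this maximum, which proves the first claim.

For the second claim we use Derks's (1992) proof of a theorem of Weber (1988). Let $p^\sigma$ be the distribution of $v^t$ under the priority order $\sigma$. Given $c\in\mathbb R^n$, rename the items so that $c_1\ge\dots\ge c_n$, and let $\sigma$ be this order. Exactly $\kappa_t([i])$ items have label at most $i$, so $p^\sigma([i])=Q(\kappa_t([i]))\ge p([i])$. Therefore

$$\langle c,p\rangle=c_n+\sum_{i<n}(c_i-c_{i+1})\,p([i])\le\langle c,p^\sigma\rangle .$$

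No hyperplane strictly separates $p$ from the vectors $p^\sigma$, so $p$ is a convex combination of them. ∎

### 5.2 The Algorithm

We run mirror descent on these shrinking sets. Let

$$B(p,p')=\sum_i\frac{\big(\sqrt{p_i}-\sqrt{p'_i}\big)^2}{\sqrt{p'_i}}$$

be the Bregman divergence of $-2\sum_i\sqrt{p_i}$. Let $\eta=\sqrt{2/T}$, let $\ell^t_i=1-r^t_i$, and let $p^1$ be uniform.

**Algorithm 2 (Adversarial Payoffs).** In round $t$:

1. Draw $\sigma^t$ so that $v^t\sim p^t$, and run one round of Algorithm 1 with this priority order.
2. Set $\hat\ell^t_i=\ell^t_i/p^t_i$ if the round is clean and $y^t=i$. Otherwise set $\hat\ell^t_i=0$.
3. Define $\tilde p$ by $\tilde p_i^{-1/2}=(p^t_i)^{-1/2}+\eta\hat\ell^t_i$, and set $p^{t+1}=\arg\min_{p\in\mathcal C^{t+1}}B(p,\tilde p)$.

Before the projection, coordinates that vanish on all of $\mathcal C^{t+1}$ are fixed to zero and dropped from $B$. The projection is positive on the remaining coordinates.

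For lazy $q$, the function $Q$ is nondecreasing and concave, and $\kappa_t$ is a coverage function. So $\mathcal C^t$ is a submodular base polytope, and steps 1 and 3 are standard polynomial-time tasks, up to numerical accuracy. For general $q$ we claim only the regret bound.

**Theorem 5.2.** *Without knowing the preferences, Algorithm 2 has expected regret at most*

$$2\sqrt{2nT}+O\Big(\frac{n\log T}{\log\log T}\Big).$$

*For $T\ge n\ln^2n$ this is $O(\sqrt{nT})$, which is optimal.*

*Proof.* Let $p^*$ be the selection distribution of the benchmark. It lies in every $\mathcal C^t$. The three-point identity gives

$$\eta\langle p^t-p^*,\hat\ell^t\rangle=B(p^*,p^t)-B(p^*,\tilde p)+B(p^t,\tilde p).$$

Dropping coordinates cannot increase $B$, so the Pythagorean inequality gives $B(p^*,\tilde p)\ge B(p^*,p^{t+1})$. Also,

$$B(p^t,\tilde p)=\eta^2\sum_ip^t_i\sqrt{\tilde p_i}\,(\hat\ell^t_i)^2\le\eta^2\sum_i(p^t_i)^{3/2}(\hat\ell^t_i)^2 .$$

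A clean round with $y^t=i$ has $v^t=i$, so its conditional probability is at most $p^t_i$. It follows that $\mathbb E\,\hat\ell^t_i\le\ell^t_i$, and that $\mathbb E\,B(p^t,\tilde p)\le\eta^2\,\mathbb E\sum_i\sqrt{p_i^t}\le\eta^2\sqrt n$. Since $B(p^*,p^1)\le2\sqrt n$, summing over $t$ yields

$$\mathbb E\sum_t\langle p^t,\hat\ell^t\rangle-\sum_t\langle p^*,\ell^t\rangle\le\frac{2\sqrt n}\eta+\eta T\sqrt n=2\sqrt{2nT}.$$

In a clean round, $\langle p^t,\hat\ell^t\rangle$ is the platform's actual loss. In an unclean round it is zero, and the actual loss is at most $1$. Theorem 3.2 now gives the bound. Optimality follows because the case $q_1=1$ is the $n$-armed bandit problem. ∎

## 6 Conclusion

We determined the price of not knowing the preferences of limited-attention users. For $T\ge n^2$ it grows as $n\log T/\log\log T$, until it saturates at order $n^2$. This is of lower order than the optimal regret bounds for learning payoffs, so the rates of Agarwal, Niazadeh and Patil for fixed utilities do not require the platform to know those utilities. Our arguments use the fact that preferences are fixed and choices are noiseless. The corresponding price under drifting preferences is not addressed here.

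## Appendix A: Proof of Theorem 3.6

Let $\Delta=1/(2k+2)\ge1/(4k)$. Give each item $i\le k+1$ the payoff $\mu_i=1-i\Delta\ge1/2$. The other items, of which there are at least $n/2$, are *bad* and have payoff $0$.

The *null order* is $1\prec2\prec\dots\prec n$. Under it, the target for a window $w\le k+1$ is item $w$. For $j\le k$ and a bad item $b$, the *alternative* $(j,b)$ moves $b$ to just below $j$. Under it, the target for window $j+1$ is item $j$, and this item is selected only if the window is exactly $\{1,\dots,j,b\}$.

Put $R=nk/32$. Suppose that some algorithm has expected regret less than $R$ under all these orders. Couple its runs by using the same internal randomness and, in case 1, the same windows.

Call a round of the null run *$(j,b)$-revealing* if $b$ is selected and the window contains a second item numbered at least $j$. In any other round, the same window gives the same selection under the alternative $(j,b)$. So the two runs agree until the first such round. Before that round, every window of length $j+1$ costs at least $\Delta$ under the alternative, because the window $\{1,\dots,j,b\}$ would be revealing.

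**Case 1.** Let $\theta=64k^2$, and let $q_w\propto\theta^{-w}$ on $\{1,\dots,k+1\}$. Put $T_j=\lceil nk^2/q_{j+1}\rceil$. Since $q_1\ge1/2$, we have $T_j\le4nk^2\theta^k\le T$.

Fix $j\le k$. Let $X$ count the windows of length $j+1$ in the first $T_j$ rounds. It is binomial, with mean $\nu\in[nk^2,2nk^2]$. Chebyshev's inequality gives $\Pr[X<\nu/2]\le4/\nu\le1/4$.

Let $E_b$ be the event that none of the first $T_j$ rounds is $(j,b)$-revealing. On $E_b$, the regret under the alternative is at least $\Delta X$. Hence

$$R\ge\frac{\Delta\nu}2\Big(\Pr[E_b]-\frac14\Big).$$

Since $\Delta\nu/2\ge4R$, we get $\Pr[E_b]\le1/2$. A round is $(j,b)$-revealing for at most one $b$. So, in expectation, at least $n/4$ of the first $T_j$ rounds are $(j,b)$-revealing for some $b$. We split these rounds by window length.

- *Length at least $j+2$.* The expected number of all such windows in the first $T_j$ rounds is at most $2\nu/\theta\le n/16$.
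- *Length $w\le j$.* The window contains two items numbered at least $j$, so one of them is among the first $w-1$ positions. Under the null order, the same list would lose at least $\Delta$ on window $w-1$, which is $\theta$ times as likely as window $w$. Given the list, the probability of such a revealing round is therefore at most $1/(\theta\Delta)$ times the expected regret of the round. The expected number of these rounds is at most $R/(\theta\Delta)\le n/512$.

Thus, in expectation, at least $n/8$ rounds of the null run select a bad item with a window of length exactly $j+1$. Each costs $\mu_{j+1}\ge1/2$. These rounds are distinct for different $j$, so the expected null regret is at least $nk/16>R$, a contradiction.

**Case 2.** Divide the first $nk^3$ rounds into $k$ epochs of $nk^2$ rounds each. In epoch $j$, the window is the first position $a\le j$ that does not hold item $a$. If there is no such position, the window is $j+1$. After the last epoch it is $n$.

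Fix $(j,b)$, and let $E_b$ be the event that no round in epochs $1,\dots,j$ is $(j,b)$-revealing. On $E_b$, every round of epoch $j$ costs at least $\Delta$ under the alternative. We showed this above for window $j+1$. For a window $a\le j$, the target is item $a$, which is outside the window. Therefore

$$\Pr[E_b]\le\frac{R}{\Delta nk^2}\le\frac18 .$$

In epochs $1,\dots,j$, a window has some length $w\le j+1$ and consists of items $1,\dots,w-1$ and one other item. It can be $(j,b)$-revealing only if $w=j+1$. So, in expectation, at least $(7/8)(n/2)$ rounds of the null run select a bad item with a window of length $j+1$. Summing over $j$ gives expected null regret at least $7nk/32>R$, again a contradiction. ∎
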